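# Learning Importance Weights for Nonsmooth and Heterogeneous Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling minimizes a sum of $n$ Lipschitz convex functions with $O(\kappa^2)$ subgradient queries, where $\kappa$ is the sum of the Lipschitz constants in units of the target accuracy. The sampling weights, however, require every individual constant. We show that when the constants are unknown, the optimal query complexity is $\Theta(\kappa^2+n\kappa^{2/3})$. This follows from a general result in which each component has its own unknown modulus of gradient continuity, so that nonsmooth, Hölder and smooth components may be mixed freely. We give one algorithm that is optimal for every list of moduli, up to a universal constant and an additive $O(n\log n)$. The algorithm is told nothing about the moduli, while the lower bound holds even for algorithms that know them up to a permutation.

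## 1 Introduction

The terms of a training objective often differ widely in regularity, and the irregular ones should be sampled more often. Suppose $F=\sum_{i=1}^n f_i$ has a minimizer of norm at most $D$, and each $f_i$ is convex and $G_i$-Lipschitz. Sampling in proportion to $G_i$ finds an $\epsilon$-minimizer with $O(\kappa^2)$ queries, where $\kappa=D\sum_iG_i/\epsilon$. The corresponding guarantee for uniform sampling, or for full subgradients, can be as large as $n\kappa^2$.

The constants $G_i$ are often unavailable, and many methods try to learn the weights while optimizing. To our knowledge, it has remained open how much of the gain such a method can recover. The obstacle is that a component can look flat until the iterates reach one of its kinks.

We settle this question. Our algorithm begins with uniform sampling and changes the weights only when the observed irregularity is large enough, in total, to spoil a pass over the data. It then divides a fixed amount of extra sampling among the components responsible.

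**Contributions.**

1. For Lipschitz sums with unknown constants, we prove that the complexity is $\Theta(\kappa^2+n\kappa^{2/3})$. Importance sampling can therefore be matched exactly when its own budget $\kappa^2$ is at least of order $n^{3/2}$.
2. For an arbitrary list of moduli, we identify the cost $S^\star$ of the best informed allocation and the number $T^\star$ of passes needed to learn it. The complexity is $\Theta(S^\star+nT^\star)$, up to an additive $O(n\log n)$.
3. We deduce the minimax rate for every Hölder exponent, with no logarithmic gap. The same algorithm attains all of these rates.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the model and the two complexity measures. Section 4 describes the algorithm. Section 5 states the guarantees, which are proved in the appendices.

## 2 Prior and Related Works

Allocating samples according to variability goes back to Neyman (1934). In stochastic optimization, the analogous rules were developed by Needell et al. (2014), Xiao and Zhang (2014), and Zhao and Zhang (2015).

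### 2.1 Prior Work

With known constants, smooth sums are well understood. Lan et al. (2019) obtain accelerated rates in the average smoothness, and Jin et al. (2022) improve this to the sum of the square roots of the constants. Woodworth and Srebro (2016) prove lower bounds for equal constants. Gradient sliding (Lan, 2016) queries one smooth and one nonsmooth term at different rates.

For unknown constants, Schmidt et al. (2015) estimate the weights by line search, but analyze fixed sampling distributions. Ramazanli et al. (2020) ask what should replace uniform sampling in this situation and propose local estimates for distributed smooth problems. Namkoong et al. (2017), Borsos et al. (2018), and Zhao et al. (2022) choose the weights by online learning. These works control a regret in the gradient variance and do not determine the query complexity.

Universal methods adapt to unknown Hölder regularity (Nesterov, 2015). Grimmer (2024) allows a different exponent for each term, but uses full gradients. Rodomanov et al. (2024) give a universal variance-reduced method with uniform sampling, whose finite-sum bound involves the largest Hölder constant.

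### 2.2 Related Works

Neopane et al. (2025) learn the Neyman allocation in a two-arm experiment by staying as close to uniform as the data allow, since oversampling the rarer arm is the cheaper error. Our rate update uses this principle, with certificates of irregularity in place of confidence sequences.

Treating a nonsmooth function as smooth up to an additive error is due to Devolder et al. (2014). Our outer loop is an inexact accelerated proximal point method (Lin et al., 2015; Frostig et al., 2015). Carmon et al. (2022) remove its logarithmic overhead by multilevel Monte Carlo, whereas we amortize dual warm starts. Our inner loop combines the control variate of Johnson and Zhang (2013), the coupling of Allen-Zhu (2017) and Zhou et al. (2018), and optimistic online learning (Rakhlin and Sridharan, 2013).

The lower bound uses randomly rotated chains (Woodworth and Srebro, 2016) and smoothed maxima (Guzmán and Nemirovski, 2015).

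## 3 Background

**Problem Setup.** Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex, and let $F=\sum_if_i$ have a minimizer $x^\star$ with $\|x^\star\|\le D$. Averages are covered by absorbing $1/n$ into each $f_i$. A query $(i,x)$, with $x\in\mathbb R^d$ arbitrary, returns $f_i(x)$ and a subgradient determined by $(i,x)$. A randomized algorithm is given $n,d,D,\epsilon$ and must find $x$ with $F(x)-F^\star\le\epsilon$. Complexities are worst-case over $d$.

Replacing $f_i$ by $f_i(D\,\cdot)/\epsilon$, we assume from now on that $D=\epsilon=1$.

**Moduli and Profiles.** A *modulus* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ such that $\varphi(r)/r$ is nonincreasing. We set $\varphi(0)=\varphi(0+)$. A convex $f$ has modulus $\varphi$ if
$$\|g-g'\|\le\varphi(\|x-y\|)\qquad\text{for all }g\in\partial f(x),\ g'\in\partial f(y).$$
The main examples are the Hölder moduli $\kappa_ir^{\nu}$ with $\nu\in[0,1]$. A $G$-Lipschitz function has the constant modulus $2G$.

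A *profile* is a list $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_n)$ of moduli. The class $\mathcal F(\boldsymbol\varphi)$ consists of the sums whose components have these moduli in some order. We write $\kappa=\sum_i\varphi_i(1)$.

**Defects.** An accelerated method can handle curvature $N^2$ with $O(N)$ queries. We measure the irregularity beyond that curvature by
$$\rho_i(N)=\sup\{r>0:\varphi_i(r)>N^2r\},\qquad \delta_i(N)=N^2\rho_i(N)^2\in[0,\infty],$$
with $\sup\emptyset=0$. We call $\delta_i$ the *defect*.

**Lemma 3.1.**

1. $N^2\delta_i(N)$ is nonincreasing in $N$, and finite for large $N$.
2. If $f$ has modulus $\varphi_i$ and $g\in\partial f(x)$, then for all $y$ and $N>0$,
$$f(y)\le f(x)+\langle g,y-x\rangle+\tfrac{N^2}2\|y-x\|^2+\tfrac12\delta_i(N).$$
3. If $0<\theta<\delta_i(N)$, then $\varphi_i(r)\ge N^2\min\{r,\sqrt\theta/N\}$ for all $r$.

**Allocation Cost and Discovery Time.** Define
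$$S^\star=\inf\Big\{S\ge1:\ \text{there are }N_i>0\text{ with }\textstyle\sum_iN_i\le S\text{ and all }\delta_i(N_i)\le1/S\Big\},$$
$$T^\star=\inf\Big\{T\ge1:\ \textstyle\sum_i\min\{\delta_i(T),1/T\}\le1\Big\}.$$
By Lemma 3.1(1), both are finite, and the defining conditions hold for all $S>S^\star$ and all $T>T^\star$.

The numbers $N_i$ are the query counts that an informed algorithm would use. For constant moduli $\varphi_i\equiv\kappa_i$, we have $\delta_i(N)=\kappa_i^2/N^2$. Then $N_i\propto\kappa_i$ is the usual importance sampling rule, and
$$S^\star=\max\{1,\kappa^2\},\qquad T^\star=\inf\Big\{T\ge1:\textstyle\sum_i\min\{\kappa_i^2,T\}\le T^2\Big\}.$$

**Notation.** The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide universal constants. For an affine function $\ell$, we write $\nabla\ell$ for its slope and set
$$\ell^\flat(c)=\min_x\big\{\ell(x)+\tfrac12\|x-c\|^2\big\}=\ell(c)-\tfrac12\|\nabla\ell\|^2.$$

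## 4 The Excess Tracking Algorithm

We first explain what goes wrong with ordinary backtracking, and then describe our algorithm, Excess Tracking (`ExTrack`).

### 4.1 Preliminaries

**The difficulties of unknown regularity.** A natural approach is to guess the regularity of each component and redo recent work whenever a guess is refuted. This meets three problems. Discarding steps according to their outcome biases the stochastic gradients. A guess may fail at points where the component is never sampled. Finally, a nonsmooth sum may contain very many mild violations, and we cannot afford a pass for each.

**Insights into improvements.** We store progress as affine lower bounds on the components. These remain valid however the runs are selected, so bias does no harm. We also measure the size of each violation and give up on a run only when the weighted total is too large. Unseen violations are handled in the analysis, by comparison with a surrogate function that satisfies the guess.

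### 4.2 Excess Tracking

**One Attempt.** The subroutine receives convex functions $r_i\ge0$, rates $m_i\ge1$, and a threshold $\tau>0$. It works on
$$P(x)=\sum_ir_i(x)+\tfrac12\|x\|^2,\qquad\Gamma=\min P.$$
It either aborts or returns a point together with affine functions $h_i\le r_i$. These certify that $\Gamma\ge Q$, where $Q=(\sum_ih_i)^\flat(0)$.

Let $m=\sum_im_i$ and $p_i=m_i/m$. Choose powers of two $M\in[12m,24m)$ and $b_i\in[1/p_i,2/p_i)$, so that $b_i$ divides $M$. Put $A_t=t^2/M^2$ and $a_t=A_t-A_{t-1}$. The attempt generates points $z_1,\dots,z_M$ with averages $x_t=A_t^{-1}\sum_{u\le t}a_uz_u$.

Component $i$ divides the rounds into consecutive *blocks* $(s,s']$ of length $b_i$. A block has weight $\alpha=A_{s'}-A_s$. Let $\mathsf t_i[x]$ be the tangent plane of $r_i$ obtained by querying at $x$. For $t\in(s,s']$, define a query point, a *hint* and a *response* by
$$\xi_{i,t}=\frac{A_sx_s+\alpha z_t}{A_{s'}},\qquad (Y_{i,t},R_{i,t})=\begin{cases}(0,\ 3\,\mathsf t_i[\xi_{i,t}])&s=0,\\ (\mathsf t_i[x_s],\ \mathsf t_i[\xi_{i,t}])&s>0,\end{cases}$$
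where $x_0=0$. The attempt proceeds as follows.

1. For $t=1,\dots,M$:
   - Set $z_t=-\big(\sum_{u<t}a_u\nabla\widehat R_u+a_t\sum_i\nabla Y_{i,t}\big)/(1+A_t)$.
   - Draw $I_t\sim p$, query $R_{I_t,t}$, and set $\widehat R_t=\sum_iY_{i,t}+(R_{I_t,t}-Y_{I_t,t})/p_{I_t}$.
   - For each $i$ whose block ends at $t$, make the *closing query* $\mathsf t_i[x_t]$ of that block.
2. For each block of each component, independently draw a round $t$ of the block with probability $a_t/\alpha$, and query $R_{i,t}$. Let $h_i=\frac14\sum_{\text{blocks}}\alpha R_{i,t}$.
3. Return $x_M$, $P(x_M)$ and $(h_i)$.

Every query is also a test. If a query of $r_i$ at $x$ belongs to the block $(s,s']$ and returns slope $g$, its *excess* is
$$\Big(\frac{\|g\|^2}{2m_i^2}-r_i(x)\Big)_++\mathbb 1\{s>0\}\Big(\frac{\|g-\nabla \mathsf t_i[x_s]\|^2}{2m_i^2}-r_i(x_s)+\mathsf t_i[x](x_s)\Big)_+.\tag{1}$$
Let $\eta_i$ be the largest excess of component $i$ so far in this attempt, initially zero. The attempt **aborts** as soon as $\sum_im_i\eta_i>\tau$. It makes at most $3M\le72m$ queries.

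**Main Algorithm.** The algorithm runs independent phases $T=1,2,4,\dots$ until one of them finishes. A phase is abandoned after $C_1T$ attempts, where $C_1$ is a universal constant. Phase $T$ works with the functions $f_i(\cdot/T)$, which we again call $f_i$. In these units $\|x^\star\|\le T$.

> **Algorithm 1: phase $T$ of `ExTrack`**
>
> Set $\tau=1/T$, $w_k=k/8$, $W_k=k(k+1)/16$, and $y_0=u_0=0$. For all $i$, set $m_i=1$ and let $\ell_i$ be the tangent plane of $f_i$ at $0$.
>
> For $k=1,\dots,T$:
>
> 1. Set $c_k=(W_{k-1}y_{k-1}+w_ku_{k-1})/W_k$.
> 2. Set $o=c_k-\sum_i\nabla\ell_i$ and run an attempt on $r_i=(f_i-\ell_i)(o+\cdot)$.
> 3. If it aborts, add $\frac nT\cdot\frac{m_i\eta_i}{\sum_jm_j\eta_j}$ to each $m_i$ and return to line 2.
> 4. If $P(x_M)>2600\tau$, then add $h_i(\cdot-o)$ to each $\ell_i$ provided $Q>0$, and in either case return to line 2.
> 5. Set $\hat x_k=o+x_M$, $g_k=\sum_i\nabla\ell_i$, $y_k=c_k-g_k$, and $u_k=u_{k-1}-w_kg_k$.
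>
> Output $\hat x_T$, converted back to the original units.

**Interpretation as Dual Ascent.** Let $\Phi(c)=\min_x\{F(x)+\frac12\|x-c\|^2\}$ and $\ell=\sum_i\ell_i$. Expanding the square gives
$$F(o+x)+\tfrac12\|o+x-c_k\|^2=P(x)+\ell^\flat(c_k).\tag{2}$$
Thus $\Gamma=\Phi(c_k)-\ell^\flat(c_k)$ is the error of the current lower bound on the proximal problem. The update in line 4 preserves $\ell_i\le f_i$ and lowers $\Gamma$ by exactly $Q$. Attempts therefore improve either this lower bound or the sampling rates, until the step can be certified.

## 5 Results

We give three lemmas describing the behavior of `ExTrack`, and then combine them. The first says that an attempt is useful with constant probability, whether or not its rates are adequate.

**Lemma 5.1.** *Consider an attempt on arbitrary convex functions $r_i\ge0$. If $\Gamma\ge300\tau$, then with probability at least $1/18$ it aborts or returns $Q\ge\Gamma/8$. If $\Gamma<300\tau$, then with probability at least $1/2$ it aborts or returns $P(x_M)\le2600\tau$.*

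The next lemma bounds the cost of learning the rates. Components that are already sampled often enough receive at most half of each increase, and the remaining components can absorb only a limited amount.

**Lemma 5.2.** *If $T>\max\{T^\star,S^\star/n\}$, then at most $6T$ attempts abort in phase $T$.*

Solving each proximal problem from scratch would cost a logarithmic factor. We avoid it because the lower bound left by one step is, on average, nearly good enough for the next. Let $\Gamma_k$ be the value of $\Gamma$ at the start of step $k$.

**Lemma 5.3.** *There is a universal $C_2\ge1$ such that every phase that finishes satisfies*
$$F(\hat x_T)-F^\star\le C_2,\qquad\sum_{k=1}^T\log(1+T\Gamma_k)\lesssim T+\log(2+\kappa).$$

**Theorem 5.4.** *Run `ExTrack` on $C_2f_1,\dots,C_2f_n$. For every profile $\boldsymbol\varphi$ and every $F\in\mathcal F(\boldsymbol\varphi)$, it stops almost surely and returns a point with $F(x)-F^\star\le1$. Its expected number of queries is*
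$$O\big(S^\star+nT^\star+n\log(2+\kappa)\big).$$
*If the modulus of each component is known, suitable initial rates remove the term $nT^\star$.*

Appendix C shows that $\kappa\le2(S^\star)^2$, so the last term is $O(S^\star+n\log(2n))$. The other two terms are necessary for every profile.

**Theorem 5.5.** *Let $\boldsymbol\varphi$ be a profile with $\kappa>8$. Suppose an algorithm, which may depend on $\boldsymbol\varphi$, succeeds with probability at least $2/3$ on every member of $\mathcal F(\boldsymbol\varphi)$. Then it makes $\Omega(S^\star+nT^\star)$ expected queries on some member. If it is also told which component has which modulus, it still needs $\Omega(S^\star+n)$.*

Taking the worst profile with a given total absorbs the logarithmic term.

**Corollary 5.6.** *Let $\nu\in[0,1]$ and $\kappa>8$. For sums with moduli $\kappa_ir^\nu$, where the $\kappa_i$ are unknown and $\sum_i\kappa_i\le\kappa$, the minimax query complexity is*
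$$\Theta\Big(n^{\frac{2\nu}{1+3\nu}}\kappa^{\frac2{1+3\nu}}+n\,\kappa^{\frac2{3+3\nu}}\Big).$$
*For sums whose unknown Lipschitz constants add up to at most $\kappa$, it is $\Theta(\kappa^2+n\kappa^{2/3})$. `ExTrack` attains these rates without knowing $\nu$ or $\kappa$.*

**Comparison with Existing Bounds.** Consider Lipschitz sums with $\kappa=\sqrt n$. Importance sampling with known constants uses $O(n)$ queries, while the standard guarantee without them is $O(n^2)$. The optimal complexity without them is $\Theta(n^{4/3})$.

For Hölder sums, the bound of Rodomanov et al. (2024) has the form of the first term in Corollary 5.6, with $n\max_i\kappa_i$ in place of $\kappa$. The second term is the worst-case price of replacing that maximum by the sum.

For a mixture of smooth components, with moduli $\kappa_ir$, and nonsmooth ones, with moduli $\kappa_i$, the definition gives
$$S^\star=\Theta\Big(1+\sum_{\text{smooth}}\sqrt{\kappa_i}+\Big(\sum_{\text{nonsmooth}}\kappa_i\Big)^2\Big).$$
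So the rate of Jin et al. (2022) and the importance sampling rate are achieved together, apart from the terms $nT^\star+n\log(2+\kappa)$. The algorithm need not know which components are of which kind.

## 6 Conclusion

We determined the cost of learning importance weights for Lipschitz and Hölder finite sums. For arbitrary mixtures of regularities, the complexity separates into the cost of an informed allocation and a number of passes spent discovering it.

### 6.1 Future Work

For a fixed profile, our bounds can differ by an additive $O(n\log n)$, and we do not know whether this gap can be removed. The algorithm takes $D$ and $\epsilon$ as inputs, and its constants are not tuned for practice. The lower bound requires high dimension, so the answer in small fixed dimension may be different.

## A Analysis of Excess Tracking

**Preliminaries.** Relabel the moduli so that $f_i$ has modulus $\varphi_i$. In the units of phase $T$, Lemma 3.1(2) with $N=Tm_i$ gives
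$$r_i(y)\le\mathsf t_i[x](y)+\tfrac{m_i^2}2\|y-x\|^2+\tfrac12\delta_i(Tm_i).$$
Take $y=x-g/m_i^2$ and use $r_i(y)\ge0$. This bounds the first term of (1) by $\delta_i(Tm_i)/2$. The same argument, applied at $x_s$ to the nonnegative function $r_i-\mathsf t_i[x]$, bounds the second term. Hence we always have
$$\eta_i\le\delta_i(Tm_i).\tag{3}$$

### A.1 Proof of Theorem 5.4

By Lemma C.1, multiplying the components by $C_2$ increases $S^\star$, $T^\star$ and $\kappa$ by at most constant factors. By Lemma 5.3, any output then has the required accuracy. It therefore suffices to bound the cost of `ExTrack` on the unscaled components.

Each abort raises $\sum_im_i$ by $n/T$. Thus $\sum_im_i\le(1+C_1)n$ throughout a phase, and phase $T$ costs $O(nT)$ queries.

Let $T>T_0:=\max\{T^\star,S^\star/n,\log(2+\kappa)\}$, and consider phase $T$ without its cap on attempts. Call an attempt *useful* if it aborts, ends the current step, or has both $\Gamma\ge300\tau$ and $Q\ge\Gamma/8$. By Lemma 5.1, each attempt is useful with conditional probability at least $1/18$.

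There are at most $6T$ aborts by Lemma 5.2. Since $\Gamma$ never increases within a step, step $k$ has $O(1+\log(1+T\Gamma_k))$ other useful attempts. The phase therefore finishes almost surely. By Lemma 5.3, it has at most $C'T$ useful attempts, where $C'$ is universal and does not depend on $C_1$.

The expected number of attempts is thus at most $18C'T$. With $C_1=\lceil72C'\rceil$, the capped phase fails with probability at most $1/4$. The total expected cost is
$$O(nT_0)\sum_{j\ge0}2^j4^{-j}=O(nT_0).$$

If the moduli are known, start at the first phase with $T>\max\{S^\star/n,\log(2+\kappa)\}$. In each phase, take $N_i$ feasible for $S=nT$ and initialize $m_i=\max\{1,N_i/T\}$. Then $\sum_im_i\le2n$. Since $N\delta_i(N)$ is nonincreasing, (3) gives
$$\sum_im_i\eta_i\le\frac1T\sum_iN_i\delta_i(N_i)\le\tau.$$
No attempt aborts, and the argument above applies without $T^\star$. ∎

### A.2 Proof of Lemma 5.1

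Call a query *accepted* if it is made and does not cause an abort. Let $\mathcal E$ be the event that the attempt does not abort. We construct an auxiliary run that always completes, agrees with the real run on $\mathcal E$, and satisfies
$$Q\le\Gamma\ \text{ always},\qquad\mathbb E[P(x_M)\mathbb 1_{\mathcal E}]\le4\,\mathbb EQ+74\tau.\tag{4}$$
In this proof, $\eta_i$ counts accepted queries only, so $\sum_im_i\eta_i\le\tau$ at all times. There are finitely many random outcomes, so all expectations exist.

**Step 1: surrogates.** A block is *open* if it is a first block or if the closing query of the preceding block was accepted. For each open block of component $i$, we define a convex function $\tilde r$. For a first block, let
$$\tilde r(x)=\max_{h\le r_i\text{ affine}}\Big\{2h(x)-\frac{\|\nabla h\|^2}{2m_i^2}\Big\}.$$
For a later block with hint $Y$, let $\tilde r(x)=\max_{h\in\mathcal A}h(x)$, where
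$$\mathcal A=\Big\{h\le r_i\text{ affine}:\ \frac{\|\nabla h-\nabla Y\|^2}{2m_i^2}\le r_i(x_s)-h(x_s)\Big\}.$$
Both feasible sets are closed and nonempty. The quadratic terms make the superlevel sets compact, so both maxima are attained. We claim that
$$\tilde r\ge-\eta_i,\qquad\text{and}\qquad\tilde r(x_{s'})\ge r_i(x_{s'})-\eta_i\ \text{ if the closing query is accepted}.\tag{5}$$
For a first block, take $h=0$ and $h=\mathsf t_i[x_{s'}]$, respectively. For a later block, the constant $-\eta_i$ lies in $\mathcal A$, by the first term of (1) for the accepted query at $x_s$. The plane $\mathsf t_i[x_{s'}]-\eta_i$ lies in $\mathcal A$ by the second term of (1) for the closing query.

**Step 2: the auxiliary run.** Call $(i,t)$ *live* if no abort occurs before $I_t$ is drawn and a query of $R_{i,t}$ at that moment would be accepted. The auxiliary run uses the same updates and random draws as the real run, with these planes:

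- A live pair keeps its true response.
- A non-live pair in an open block uses a maximizer $h$ in the definition of $\tilde r(\xi_{i,t})$. Its response is $3h$ in a first block and $h$ otherwise.
- In a block that is not open, all hints and responses are zero.

All planes for round $t$ are determined before $I_t$ is drawn. Querying a non-live pair would abort the real run, either in its own round or in the final sampling stage, because the $\eta_i$ only increase. The two runs therefore agree on $\mathcal E$.

Every response is at most $3r_i$, and the block weights of each component sum to one. Hence $h_i\le\frac34r_i\le r_i$, and $Q\le\Gamma$.

**Step 3: one block.** Let $\Delta_{i,t}=\nabla R_{i,t}-\nabla Y_{i,t}$. Let $E_{i,t}$ be the excess of the query at $\xi_{i,t}$ if $(i,t)$ is live, and zero otherwise. Put $\sigma=1/(18m_i^2)$ in a first block and $\sigma=A_s/(2\alpha m_i^2)$ in a later block. In every open block,
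$$\frac{A_{s'}\tilde r(\xi_{i,t})-A_sr_i(x_s)}\alpha+\sigma\|\Delta_{i,t}\|^2\le R_{i,t}(z_t)+\frac{E_{i,t}}\alpha.\tag{6}$$

To check (6) in a first block, write $R_{i,t}=3h$. Here $\xi_{i,t}=z_t$, and the left side equals $\tilde r(z_t)+\|\nabla h\|^2/(2m_i^2)$. For a live pair, this is at most $2r_i(z_t)+r_i(z_t)+E_{i,t}$, which suffices because $\alpha\le1$. For a non-live pair, it equals $2h(z_t)$ and is nonnegative, so it is at most $3h(z_t)$.

In a later block, write $R=R_{i,t}$. Whether or not the pair is live,
$$A_{s'}\tilde r(\xi_{i,t})\le A_{s'}R(\xi_{i,t})=A_sR(x_s)+\alpha R(z_t),\qquad\frac{\|\Delta_{i,t}\|^2}{2m_i^2}\le r_i(x_s)-R(x_s)+E_{i,t}.$$
Together with $A_s\le1$, these give (6).

The parameters also satisfy
$$a_t/\alpha\le2p_i,\qquad a_t/p_i+\alpha\le\sigma.\tag{7}$$
The first inequality follows from $a_t\le2s'/M^2$ and $\alpha\ge b_is'/M^2$. For the second, recall that $p_iM\ge12m_i$. In a first block,
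$$a_t/p_i+\alpha\le8/(p_iM)^2\le1/(18m_i^2).$$
In a later block $s'\le2s$, so $a_t\le4s/M^2$ and $\alpha\le6s/(p_iM^2)$. Hence
$$\alpha(a_t/p_i+\alpha)\le60A_s/(p_iM)^2\le A_s/(2m_i^2).$$

**Step 4: summing over blocks.** Define
$$\mathcal V=\sum_{i,t}a_t(a_t/p_i+\alpha)\|\Delta_{i,t}\|^2,$$
where $\alpha$ is the weight of the block of $i$ containing $t$. Multiply (6) by $a_t$ and sum over a block. Since $\sum_t(a_t/\alpha)\xi_{i,t}=x_{s'}$, Jensen's inequality shows that the first terms sum to at least $A_{s'}\tilde r(x_{s'})-A_sr_i(x_s)$.

By (5), these quantities telescope over the open blocks of component $i$, with a loss of at most $\eta_i$ per block. There are at most $Mp_i\le24m_i$ blocks. The total is at least $r_i(x_M)-24m_i\eta_i$ if all closing queries of $i$ are accepted, and at least $-24m_i\eta_i$ in every case. Using (7),
$$\mathbb 1_{\mathcal E}\sum_ir_i(x_M)+\mathcal V\le\sum_{i,t}a_tR_{i,t}(z_t)+24\tau+2\sum_{i,t}p_iE_{i,t}.\tag{8}$$

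The sum $\sum_{i,t}p_iE_{i,t}$ has the same expectation as $\sum_tE_{I_t,t}$. Each $E_{I_t,t}$ is at most the value of $\eta_{I_t}$ before the query plus its increase at that query. The earlier value has conditional mean $\sum_ip_i\eta_i\le\tau/m$, and all increases together are at most $\tau$. Therefore
$$\mathbb E\sum_{i,t}p_iE_{i,t}\le M\tau/m+\tau\le25\tau.\tag{9}$$

**Step 5: the iterates.** Let
$$J_t(x)=\tfrac12\|x\|^2+\sum_{u\le t}a_u\big(\widehat R_u(x)+\tfrac12\|x\|^2\big).$$
The choice of $z_t$ gives $\nabla J_t(z_t)=a_t\Delta_{I_t,t}/p_{I_t}$. Since $J_t$ is 1-strongly convex,
$$\min J_t\ge\min J_{t-1}+a_t\big(\widehat R_t(z_t)+\tfrac12\|z_t\|^2\big)-\frac{a_t^2\|\Delta_{I_t,t}\|^2}{2p_{I_t}^2}.$$
With $\widehat\Lambda=\sum_ta_t\widehat R_t$, we have $\min J_M=\widehat\Lambda(0)-\frac14\|\nabla\widehat\Lambda\|^2$. The plane $\widehat R_t$ is conditionally unbiased for $\sum_iR_{i,t}$, and $\|x_M\|^2\le\sum_ta_t\|z_t\|^2$. Summing gives
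$$\mathbb E\Big[\sum_{i,t}a_tR_{i,t}(z_t)+\tfrac12\|x_M\|^2\Big]\le\mathbb E\Big[\widehat\Lambda(0)-\tfrac14\|\nabla\widehat\Lambda\|^2+\tfrac12\mathcal V\Big].\tag{10}$$

Now let $\Lambda=4\sum_ih_i$ and $\bar\Lambda=\sum_{i,t}a_tR_{i,t}$. Given the $M$ rounds, $\Lambda$ has mean $\bar\Lambda$. Its slope has variance at most $\sum_{i,t}a_t\alpha\|\Delta_{i,t}\|^2$, because the draws are independent and hints are constant within blocks. Also, $\widehat\Lambda-\bar\Lambda$ is a sum of martingale differences whose slope has second moment at most $\mathbb E\sum_{i,t}a_t^2\|\Delta_{i,t}\|^2/p_i$. It follows that
$$\mathbb E\Lambda(0)=\mathbb E\widehat\Lambda(0),\qquad\mathbb E\|\nabla\Lambda-\nabla\widehat\Lambda\|^2\le\mathbb E\mathcal V.$$
We have $4Q=\Lambda(0)-\frac18\|\nabla\Lambda\|^2$ and
$$\tfrac18\|\nabla\Lambda\|^2\le\tfrac14\|\nabla\widehat\Lambda\|^2+\tfrac14\|\nabla\Lambda-\nabla\widehat\Lambda\|^2.$$
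The right side of (10) is therefore at most $4\mathbb EQ+\frac34\mathbb E\mathcal V$. Combining this with (8) and (9) proves (4).

**Step 6: probabilities.** Suppose $\Gamma\ge300\tau$, and let $q$ be the probability that the attempt aborts or has $Q\ge\Gamma/8$. Since $P\ge\Gamma$, (4) gives
$$(1-q)\Gamma\le4q\Gamma+(1-q)\Gamma/2+\Gamma/4,$$
so $q\ge1/18$. If $\Gamma<300\tau$, then (4) gives $\mathbb E[P(x_M)\mathbb 1_{\mathcal E}]\le1274\tau$, and Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 5.2

Choose $N_i$ with $\sum_iN_i\le nT$ and $\delta_i(N_i)\le1/(nT)$. At an abort, call $s_i=m_i\eta_i/\sum_jm_j\eta_j$ the *share* of component $i$. The shares sum to one, and $Tm_i$ increases by $ns_i$. The denominator exceeds $1/T$, so (3) and Lemma 3.1(1) give
$$s_i\le\min\{1,Tm_i\delta_i(Tm_i)\}\le\min\{1,T\delta_i(T)\}.\tag{11}$$

Call $i$ *settled* if $Tm_i\ge2N_i$ before the update. For such $i$,
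$$s_i\le\frac{N_i^2\delta_i(N_i)}{Tm_i}\le\frac{N_i}{2nT}.$$
Thus unsettled components receive a total share of at least $1/2$ at every abort.

Consider the shares that component $i$ receives while unsettled. All but the last sum to at most $2N_i/n$, and the last is bounded by (11). Since $T>T^\star$, the number $J$ of aborts satisfies
$$\frac J2\le\sum_i\frac{2N_i}n+\sum_i\min\{1,T\delta_i(T)\}\le2T+T.\qquad∎$$

### A.4 Proof of Lemma 5.3

Let $\chi=2600/T$. Let $L_k$ be the function $\ell^\flat$ at the end of step $k$. It is affine with slope $g_k$, and $L_k\le\Phi$. The Moreau envelope $\Phi$ is convex and 1-smooth, with minimum $F^\star$ at $x^\star$.

Put $e_k=L_k(c_k)-F^\star$ and $e_0=0$. By (2) and the stopping rule,
$$\Phi(c_k)-F^\star\le e_k+\chi,\qquad F(\hat x_k)-F^\star\le e_k+\chi.\tag{12}$$

**Accuracy.** The function $\Phi-L_k$ is nonnegative and 1-smooth, and it is at most $\chi$ at $c_k$. Hence $\|\nabla\Phi(c_k)-g_k\|^2\le2\chi$. The descent lemma and Young's inequality give
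$$\Phi(y_k)-F^\star\le e_k+3\chi-\tfrac14\|g_k\|^2.\tag{13}$$
Let $V_k=W_k(\Phi(y_k)-F^\star)+\frac12\|u_k-x^\star\|^2$. Since $L_k$ is affine and $w_k^2\le W_k/4$,
$$\begin{aligned}W_ke_k&\le W_{k-1}(\Phi(y_{k-1})-F^\star)+w_k\langle g_k,u_{k-1}-x^\star\rangle\\&\le V_{k-1}-\tfrac12\|u_k-x^\star\|^2+\tfrac18W_k\|g_k\|^2.\end{aligned}\tag{14}$$
Together, (13) and (14) yield
$$V_k+\tfrac18W_k\|g_k\|^2\le V_{k-1}+3W_k\chi.$$
As $V_0\le T^2/2$, we obtain $V_k\lesssim T^2$ and $\sum_kk^2\|g_k\|^2\lesssim T^2$. Now (14) and $e_k\ge-\chi$ give $|e_k|\lesssim T^2/k^2$. Taking $k=T$ in (12) proves the first claim.

**Warm starts.** Eliminating $u_k$ from the updates gives
$$c_{k+1}-c_k=\beta_k(c_k-y_{k-1})-\frac{5k}{4(k+2)}g_k,\qquad\beta_k=\frac{k-1}{k+2}.$$
For $k\ge2$, (13) implies
$$\langle g_k,y_{k-1}-c_k\rangle=L_k(y_{k-1})-L_k(c_k)\le e_{k-1}-e_k+3\chi.$$
Since $\beta_1=0$, for every $1\le k<T$ we get
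$$\Gamma_{k+1}=\Phi(c_{k+1})-L_k(c_{k+1})\le e_{k+1}-e_k+\beta_k(e_{k-1}-e_k)+\tfrac54\|g_k\|^2+4\chi.$$
The sequence $\beta_k$ is increasing and lies in $[0,1]$. Summation by parts therefore gives
$$\sum_{k=j}^{T-1}\Gamma_{k+1}\lesssim\max_{k\ge j-1}|e_k|+\sum_{k\ge j}\|g_k\|^2+T\chi\lesssim\frac{T^2}{j^2}.$$
By concavity, the indices $k\in[j,2j)$ contribute at most $j\log(1+O(T^3/j^3))$ to $\sum_k\log(1+T\Gamma_{k+1})$. Summing over powers of two $j\le T$ gives $O(T)$.

Finally, the components have subgradients at $x^\star$ that sum to zero. The initial slope $\nabla\ell$ thus has norm at most $\kappa/T$ in the units of the phase. Since $\Phi(0)\le F(0)=\ell(0)$, we get $\Gamma_1\le\kappa^2/(2T^2)$. This contributes $O(\log(2+\kappa))$. ∎

## B Lower Bounds

This appendix proves Theorem 5.5. Suppose an algorithm succeeds with probability $2/3$ and uses at most $q/10$ expected queries on every instance. Stopped after $q$ queries, it still succeeds with probability greater than $0.55$. It therefore suffices to give distributions on which every deterministic $q$-query algorithm succeeds with probability at most $0.55$.

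We do this for $q$ of order $n$, $S^\star$ and $nT^\star$. The first two constructions keep the moduli in their given order.

### B.1 One Pass Is Necessary

Take $d=1$. Let $\psi(0)=0$, with $\psi'(x)$ equal to $x$ clipped to $[-\frac12,\frac12]$. The function $f_i=\varphi_i(1)\psi$ has modulus $\varphi_i(1)\min\{r,1\}\le\varphi_i(r)$. Add $\pm\kappa x/2$, with a uniform sign, to one uniformly chosen component. This does not change its modulus.

The sum has a minimizer at $\mp\frac12$ with value $-\kappa/8<-1$, and it is nonnegative on the opposite half-line. With $n/10$ queries, the special component is found with probability at most $0.1$. Otherwise the answers are independent of the sign. The success probability is at most $0.1+0.9/2=0.55$.

### B.2 Chains

Let $C_0=5000$. A *chain* has an integer length $k\ge1$ and parameters $N\ge C_0k$ and $\theta>0$. Its *weight* is $k\theta$. Consider a finite family of chains whose total weight $V$ lies in $[1/(8C_0),1]$. Put $\beta=C_0/\sqrt V$, and for each chain put $\gamma=\sqrt\theta/N$ and $b=\beta k\gamma$.

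Give each chain its own vectors $v_1,\dots,v_k$. All $K$ vectors together form a uniformly random orthonormal system in $\mathbb R^d$. Write $u_j=\langle v_j,x\rangle$ and $u_0=b$. Let $s(x)=\zeta\sqrt{1+\|x\|^2}$ for a small $\zeta>0$. For a vector or scalar $t$, define
$$\Psi(t)=\frac{N^2}3\max\Big\{\langle a,t\rangle-\tfrac12\|a\|^2:\ a\ge0,\ \textstyle\sum_ja_j\le\gamma\Big\}.$$
The maximizer is the projection of $t$ onto the feasible set, so $a_j=(t_j-\vartheta)_+$ for some $\vartheta\ge0$. Consequently,
$$a_j=0\quad\text{if }t_j\le0\text{ or if }t_j\le t_l-\gamma\text{ for some }l.\tag{15}$$
Also $\Psi\ge0$, and $\Psi(t)\ge\frac{N^2\gamma}3(t_j-\gamma/2)$ for each $j$.

We place a chain in the sum in one of two ways.

- A *packed* chain occupies one component, which receives $\Psi\big((b-j\gamma-u_j-js(x))_{j\le k}\big)$.
- A *spread* chain occupies $k$ components. The $j$th receives the *link* $\Psi(u_{j-1}-u_j-s(x))$.

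No component receives more than one such term. In addition, every component receives $Zs(x)$, where $Z$ is the maximum of $(k+1)N^2\gamma/3$ over the chains. The terms involving $s$ will prevent very distant queries from revealing the vectors.

**Regularity.** Each component is a maximum of functions of the form "affine plus a nonnegative multiple of $s$", and so is convex. Apart from the terms in $s$, the argument of $\Psi$ is an affine map whose linear part has norm at most $\sqrt2$. The maximizer $a$ is 1-Lipschitz in $t$ and has norm at most $\gamma$. Moreover, $\nabla s$ is bounded by $\zeta$ and is $\zeta$-Lipschitz.

The gradient of an occupied component therefore has norm at most $\frac{\sqrt2}3N^2\gamma+o(1)$ and Lipschitz constant at most $\frac23N^2+o(1)$ as $\zeta\to0$, uniformly in $d$. For small $\zeta$, these are at most $N^2\gamma/2$ and $N^2$. The component then has modulus $N^2\min\{r,\gamma\}$. By Lemma 3.1(3), it has modulus $\varphi_i$ whenever $\theta<\delta_i(N)$.

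An unoccupied component has modulus $Z\zeta\min\{r,2\}$. For small $\zeta$, this lies below every $\varphi_i$.

**The minimum.** Let $x^\circ=\sum_{\text{chains}}b\sum_jv_j$. Then
$$\|x^\circ\|^2=\sum_{\text{chains}}\beta^2k^3\theta/N^2\le\beta^2V/C_0^2=1.$$
Every $\Psi$ term vanishes at $x^\circ$, whereas $F\ge nZs$ everywhere. So $F$ has a minimizer of norm at most one, and $F^\star\le\sqrt2nZ\zeta<1$ for small $\zeta$. We now fix such a $\zeta$.

**An ideal oracle.** Give each chain a counter $l$, initially zero, and call $v_1,\dots,v_l$ *revealed*.

- A query to a packed chain raises its counter by one, up to $k$. The answer uses only the first $l$ coordinates inside $\Psi$, for the new value of $l$.
- A query to link $j$ of a spread chain raises the counter if $j=l+1$. The answer includes the link only if $j$ is at most the new counter.

The term $Zs$ is always included. A chain is *finished* when its counter equals $k$.

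**Lemma B.1.** *Fix $q$ and take $d$ sufficiently large. Suppose a deterministic $q$-query algorithm, run with the ideal oracle, leaves chains of total weight at least $V/2$ unfinished with probability at least $3/4$. Then it succeeds with the true oracle with probability at most $1/2$.*

*Proof.* In the ideal run, the history is a function of the placement and the revealed vectors. Given these, each unrevealed $v$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. For the next query point or the output $x$, Chebyshev's inequality gives
$$\Pr\big(|\langle v,x\rangle|>s(x)/2\big)\le\frac4{\zeta^2(d-K)}.$$
For large $d$, with probability at least $3/4$, none of these at most $(q+1)K$ events occurs. Assume this is so.

Consider a query made when the counter is $l$, and let $j\ge l+2$. In a spread chain, link $j$ has a nonpositive argument. In a packed chain, coordinate $j$ is at least $\gamma$ below coordinate $l+1$. By (15), omitting these terms changes neither the value nor the gradient. Hence the true and ideal runs coincide.

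At the output, each unfinished chain has $u_k\le s/2$. Apply the lower bound on $\Psi$ to coordinate $k$ of a packed chain, or sum it over the links of a spread chain. In either case, the components of that chain contribute at least
$$\frac{N^2\gamma}3\big(b-2k\gamma-(k+1)s\big)+Zs\ge\frac{(\beta-2)k\theta}3\ge\frac{\beta k\theta}6.$$
All components are nonnegative. If the unfinished weight is at least $V/2$, the output therefore has
$$F\ge\beta V/12=C_0\sqrt V/12\ge25/12>F^\star+1.$$
Both events hold together with probability at least $1/2$. ∎

### B.3 The Allocation Cost

By B.1, we may assume $S:=S^\star/2\ge4C_0n$. Let $\bar N_i=\inf\{N>0:\delta_i(N)\le1/S\}$. Since $S$ is infeasible, $\sum_i\bar N_i\ge S$. Choose $0\le N_i\le\bar N_i/2$ with $\sum_iN_i=S/2$.

Give each component with $N_i\ge C_0$ a packed chain with
$$k_i=\lfloor N_i/C_0\rfloor,\qquad N=N_i,\qquad\theta=1/S<\delta_i(N_i).$$
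These components have $\sum N_i\ge S/4$. Hence $K=\sum k_i$ lies between $S/(8C_0)$ and $S$, and $V=K/S$ is in the required range.

Each query reveals at most one vector. After $K/2$ queries, the finished chains have weight at most $V/2$. Lemma B.1 gives the lower bound $\Omega(S^\star)$.

### B.4 The Discovery Time

By B.1, we may assume $T:=T^\star/2\ge C_0$. Order the numbers $\bar\delta_i=\min\{\delta_i(T),1/T\}$ decreasingly. Their sum exceeds one, so $n>T$. Put $k=\lfloor T/C_0\rfloor$ and $J=\lfloor n/(2k)\rfloor$. Since $n/3\le(J+1)k-1\le n$,
$$\sum_{c=1}^Jk\bar\delta_{ck}\ge\sum_{i=k}^{(J+1)k-1}\bar\delta_i\ge\frac13-\frac kT\ge\frac14.$$

For each $c\le J$ with $\bar\delta_{ck}>0$, take a spread chain of length $k$ with $N=T$ and $\theta=\omega\bar\delta_{ck}$. Choose $\omega\le1/2$ so that $V=1/8$. The links of chain $c$ satisfy the moduli of ranks $(c-1)k+1,\dots,ck$. Place all links, of which there are at most $n/2$, on distinct uniformly random components. The resulting sum lies in $\mathcal F(\boldsymbol\varphi)$.

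Fix one chain in the ideal run. Its $j$th *stage* consists of the queries made while its counter is $j-1$. Call the stage *short* if it is completed within $n/32$ queries.

Condition on all vectors, on the positions of the other chains, and on the positions of this chain's first $j-1$ links. Link $j$ is then uniform over at least $n/2$ components. Until stage $j$ ends, the answers do not depend on the positions of links $j,\dots,k$. Hence stage $j$ is short with probability at most $1/16$.

Finishing the chain within $nk/64$ queries requires at least $k/2$ short stages. By Markov's inequality, this has probability at most $1/8$. The expected finished weight is thus at most $V/8$, and the finished weight exceeds $V/2$ with probability at most $1/4$.

Lemma B.1 gives the lower bound $\Omega(nk)=\Omega(nT^\star)$. This completes the proof of Theorem 5.5. ∎

## C Misc. Results

### C.1 Proof of Lemma 3.1

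We drop the index $i$. Since $\varphi(r)/r$ is nonincreasing, $\varphi(r)>N^2r$ for every $0<r<\rho(N)$.

For (1), let $N'>N$ and $0<r'<\rho(N')$. Put $r=r'(N'/N)^2$. Then $\varphi(r)\ge\varphi(r')>N^2r$, so $N^2\rho(N)\ge(N')^2r'$. Thus $N^2\rho(N)$ is nonincreasing, and so is its square $N^2\delta(N)$. If $N^2\ge\varphi(1)$, then $\rho(N)\le1$, which gives finiteness.

For (2), monotonicity gives $\varphi(r)\le N^2\max\{r,\rho(N)\}$. Integrating along the segment from $x$ to $y$ bounds the linearization error by
$$\int_0^{\|y-x\|}\varphi(r)\,dr\le\tfrac{N^2}2\big(\|y-x\|^2+\rho(N)^2\big).$$

For (3), the point $\gamma=\sqrt\theta/N$ is less than $\rho(N)$, so $\varphi(\gamma)>N^2\gamma$. Use the monotonicity of $\varphi(r)/r$ below $\gamma$ and that of $\varphi$ above $\gamma$. ∎

### C.2 Scaling

**Lemma C.1.** *Multiplying all moduli by $C\ge1$ multiplies $T^\star$ by at most $C$ and $S^\star$ by at most $C^2$. Moreover, $\kappa\le2(S^\star)^2$.*

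*Proof.* The new defect is $\delta_i'(N)=C\delta_i(N/\sqrt C)$. By Lemma 3.1(1),
$$\delta_i'(CT)\le\delta_i(T),\qquad\delta_i'(C^2N)\le\delta_i(N)/C^2.$$
So a feasible $T$ gives a feasible $CT$, and a feasible $(S,N_i)$ gives a feasible $(C^2S,C^2N_i)$.

For feasible $(S,N_i)$, we also have $\varphi_i(1)\le N_i^2\max\{1,\rho_i(N_i)\}\le N_i^2+N_i$. Summing gives $\kappa\le2S^2$. ∎

### C.3 Proof of Corollary 5.6

For $\varphi_i=\kappa_ir^\nu$ and $\theta>0$, we have $\delta_i(N)\le\theta$ exactly when $\kappa_i\le N^{1+\nu}\theta^{(1-\nu)/2}$. Solving for $N_i$ gives
$$S^\star=\max\Big\{1,\Big(\sum_i\kappa_i^{\frac1{1+\nu}}\Big)^{\frac{2+2\nu}{1+3\nu}}\Big\}.$$
By concavity, its maximum under $\sum_i\kappa_i\le\kappa$ is $n^{2\nu/(1+3\nu)}\kappa^{2/(1+3\nu)}$, attained at equal constants.

Next put $y_i=\kappa_iT^{-(1+3\nu)/2}$. The quantity $\min\{1,T\delta_i(T)\}$ equals $\min\{1,y_i^{2/(1-\nu)}\}$ for $\nu<1$, and $\mathbb 1\{y_i>1\}$ for $\nu=1$. In both cases it is at most $y_i$. Hence
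$$T^\star\le t:=\kappa^{2/(3+3\nu)}.$$
Since $\log(2+\kappa)\lesssim\kappa^{1/3}\le t$, Theorem 5.4 gives the upper bound.

For the lower bound, let $k=\min\{n,\lfloor(\kappa/2)^{2/(3+3\nu)}\rfloor\}$ and
$$\kappa_i=\frac\kappa{2n}+\mathbb 1\{i\le k\}\frac\kappa{2k}.$$
Every $T<k$ has $y_i>1$ for all $i\le k$, and so is infeasible. Thus $T^\star\ge k\gtrsim\min\{n,t\}$. If $t\ge n$, the first term of the claimed rate is already at least $nt$. Applying Theorem 5.5 to this profile and to the equal profile proves the Hölder claim.

Finally, a $G_i$-Lipschitz function has modulus $2G_i$, so the Lipschitz upper bound follows from the case $\nu=0$. Zero constants can be replaced by arbitrarily small positive ones. For the lower bound, take $\varphi_i\equiv\kappa_i$. In the chain constructions, a component assigned the modulus $\kappa_i$ has gradient norm at most $\kappa_i/2$. In B.1, the Lipschitz constants sum to at most $\kappa/2+\kappa/2$. All the hard instances therefore belong to the Lipschitz class. ∎
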